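# Optimal Decentralized Learning of Tree-Structured Gaussian Graphical Models from Bounded Noisy Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many samples a fusion center needs to recover a tree-structured Gaussian graphical model (GGM) when the data are conditioned to be bounded and are sent over noisy channels. Hussain [1] assumed positive correlations and data bounded by $M\ge 3$ standard deviations, and concluded that $O(\log(d/\delta))$ samples recover a $d$-node tree with failure probability $\delta$. We show that, for every fixed $M$, conditioning on this assumption makes the problem polynomially hard.

For trees of maximum degree $\Delta$ and $\delta\le 1/d$, the optimal sample size is $\Theta(\min\{\Delta^4,d^2\}\log(d/\delta))$ over Gaussian channels. Over erasure and binary symmetric channels it is $\Theta(\Delta^2\log(d/\delta))$. Over Gaussian channels, every spanning tree rule based on pairwise scores needs order $\Delta^4\log(d/\delta)$ samples. Without a degree restriction, the Chow-Liu algorithm is therefore quartic in $d$. We give an algorithm that sums observations over subtrees and attains the optimal quadratic rate.

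**Index Terms.** Structure learning, Chow-Liu algorithm, truncated Gaussian graphical model, noisy data, minimax lower bound.

## I. Introduction

In decentralized structure learning, each of $d$ sensors observes one coordinate of a random vector and reports it to a fusion center (FC) over a noisy channel. The FC must find the graph of dependencies among the coordinates.

When the vector is Gaussian, it is convenient to assume that all readings lie within a few standard deviations of zero. This paper studies what that assumption costs.

### A. Motivation and Literature Review

The standard estimator of a tree is the Chow-Liu algorithm [2], whose Gaussian error exponent is analyzed in [3]. With edge correlations bounded away from 0 and 1, order $\log d$ Gaussian samples are necessary and sufficient [4]. The same order suffices from signs alone [5], and polylogarithmically many samples suffice under additive noise [6]. For discrete noisy trees, Chow-Liu is essentially optimal in the worst case over models with a given information threshold [7].

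Hussain [1] studies Gaussian, erasure and binary symmetric channels. His Theorems 1 and 2 assume that every entry of the data set satisfies $|x_u|\le M$. His Remark 2 uses the three-sigma rule to carry the Gaussian correlations over to the bounded data. He also uses knowledge of subtrees to tighten the error bound.

Given that a Gaussian data set satisfies this assumption, its samples are independent draws from the Gaussian law conditioned on the cube $[-M,M]^d$. This law is Markov on the same tree, but its correlations can be very different. Each neighbor of a node is more likely to be in range when the node is near zero, and these effects add up. A node of degree $k$ is left with variance of order $1/k$.

Estimation from truncated Gaussian samples is studied in [8], [9] for truncation sets of constant probability, which a fixed cube need not have as $d$ grows. Score matching gives graph recovery guarantees on bounded domains [10], [11], and $e^{O(\Delta)}\log d$ samples suffice for bounded continuous pairwise models [12]. These are upper bounds for noiseless data. To our knowledge, the optimal rates over the channels of [1] have not been determined before.

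Several ideas below are borrowed. Joining subtrees by testing candidate edges follows [1]. Linear statistics of a subtree are used as proxies for hidden nodes in [13], and ratios of covariances are used to test tree structure in [14]. The divergence bound uses Ingster's second moment method [15]. Conditioning on absolute values to obtain an Ising model is standard; see, for example, [16].

### B. Our Contributions

Let $n^*$ be the smallest sample size that guarantees failure probability at most $\delta$ on all trees of maximum degree at most $\Delta$. We prove

$$cR\log(1/\delta)\le n^*\le CR\log(d/\delta),$$

where $R$ is given below. We also prove that $n^*\asymp R\log(d/\delta)$ whenever $\delta\le1/d$ or $d\ge\Delta^3$.

| Channel | Best estimator | Best pairwise spanning tree rule |
|---|---|---|
| Gaussian | $\min\{\Delta^4,d^2\}$ | $\Delta^4$ |
| Erasure | $\Delta^2$ | $\Delta^2$ |
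| Signs over a binary symmetric channel (BSC) | $\Delta^2$ | $\Delta^2$ |

- **For Nonquantized Data:** Theorems 1–3 show that the logarithmic sample size of [1] is attainable for bounded degree and unattainable in general. Knowing every edge but one does not remove the factor $R$.
- **For Quantized Data:** Theorem 4 shows that the sign method attains the optimal $R$. For $\Delta\le\sqrt d$, sending signs over a Gaussian channel costs $\Delta^2$, while sending raw readings costs $\Delta^4$ with any estimator.
- **Subtree-Sum Algorithm:** Theorem 5 attains $R=d^2$ over Gaussian channels in polynomial time. This beats every pairwise rule when $\Delta\gg\sqrt d$.

### C. Paper Organization and Notations

Section II describes the model and its correlations. Sections III and IV treat nonquantized and quantized data. Section V presents the algorithm, and Section VI concludes. Longer proofs are in the appendices.

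We write $u\sim v$ for adjacent nodes and $k_u$ for the degree of $u$ in the true tree. Paths include their endpoints, and $Z$ is a standard normal variable. The positive constants $c,C$ may change from line to line. They depend only on $M$, the correlation bounds $\rho_\pm$ and the channel parameter. The relation $f\asymp g$ means $cg\le f\le Cg$.

## II. Preliminaries and Problem Statement

### A. Bounded Tree-Structured GGMs

Fix $M>0$ and $0<\rho_-\le\rho_+<1$. Let $T$ be a tree on $V=\{1,\dots,d\}$ with edge correlations $\rho_{uv}\in[\rho_-,\rho_+]$. Put $J_{uv}=\rho_{uv}/(1-\rho_{uv}^2)$, and define $J_\pm$ from $\rho_\pm$ in the same way. The GGM with unit variances has a precision matrix $\Theta$ whose nonzero entries are

$$\Theta_{uv}=-J_{uv}\quad(u\sim v),\qquad \Theta_{uu}=1+\sum_{v\sim u}\rho_{uv}J_{uv}.$$

**Definition 1 (Bounded model).** The bounded model is the law of this GGM conditioned on $[-M,M]^d$. Its density on the cube is proportional to $\exp(-\mathbf x^T\Theta\mathbf x/2)$.

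Throughout, $\mathbf X$ follows the bounded model. It is symmetric under $\mathbf x\mapsto-\mathbf x$ and Markov on $T$.

**Remark 1.** One could instead obtain bounded data by clipping each coordinate separately. Clipping preserves the Gaussian signs, so the logarithmic bound of [5] still applies. Our results concern conditioning.

### B. Problem Statement

The sensors observe $n$ independent copies of $\mathbf X$. One of the following channels acts independently over sensors and time.

- *Gaussian:* the FC receives $Y_u=X_u+N_u$, where $N_u\sim\mathcal N(0,\sigma^2)$ and $\sigma>0$.
- *Erasure:* each reading is erased with probability $\xi<1$. Replacing erasures by the value 1, as in [1], is equivalent because $\Pr(X_u=1)=0$.
- *BSC:* the FC receives $\operatorname{sign}(X_u)$, flipped with probability $\epsilon<1/2$.

We assume $d\ge9$, $4\le\Delta<d$ and $0<\delta\le1/4$. An estimator $\hat T$ is *$\delta$-reliable* if $\Pr(\hat T\ne T)\le\delta$ for every bounded model on $d$ nodes with maximum degree at most $\Delta$.

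### C. Chow-Liu Algorithm and Pairwise Rules

**Definition 2 (Pairwise rule).** A pairwise rule gives each pair $uv$ a score computed only from the data received from sensors $u$ and $v$. It returns the maximum weight spanning tree, with ties broken by a fixed order of the pairs.

This includes Chow-Liu with any bivariate estimator of mutual information or correlation. By the cycle property, such a rule returns $T$ exactly when every non-edge is ranked below all edges on its path in $T$. A violation of this order is called a *crossover*.

### D. Related Inequalities

**Fact 1 (Caffarelli [17]).** Let $W$ have density proportional to $e^{-U}$ on $[-M,M]$, with $U''\ge\lambda>0$. Then $W$ has the law of $g(Z)$ for a nondecreasing $\lambda^{-1/2}$-Lipschitz map $g:\mathbb R\to[-M,M]$, which is odd if $U$ is even.

Writing $\operatorname{Var}W=\frac12\mathbb E(g(Z)-g(Z'))^2$ with an independent copy $Z'$ gives

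$$\operatorname{Var}W\le\mathbb E\min\{Z^2/\lambda,\,2M^2\}=\frac1\lambda-\mathbb E\,(Z^2/\lambda-2M^2)_+ .\tag{1}$$

If $U$ is even, we also have $\mathbb EW^4\le3/\lambda^2$.

**Fact 2 (Brascamp–Lieb [18]).** Under a density proportional to $e^{-U}$ on a convex body, with $\nabla^2U\succ0$, every smooth $f$ satisfies $\operatorname{Var}f\le\mathbb E[\nabla f^T(\nabla^2U)^{-1}\nabla f]$.

**Fact 3 (Bernstein [19, Ch. 2]).** Let $(A_i,B_i)$, $i\le n$, be i.i.d. pairs. Suppose that $\log\mathbb Ee^{sA_1}$ and $\log\mathbb Ee^{sB_1}$ are at most $as^2$ for all real $s$. Then, for $0<t\le1$ and an absolute constant $c_0>0$,

$$\Pr\Big(\Big|\frac1n\sum_iA_iB_i-\mathbb EA_1B_1\Big|\ge ta\Big)\le2e^{-c_0nt^2}.$$

**Fact 4 (Testing).** If an event has probability at most $q\le1/4$ under $Q_0^{\otimes n}$ and at least $3/4$ under $Q_1^{\otimes n}$, then data processing gives

$$n\chi^2(Q_1\|Q_0)\ge n\,\mathrm{KL}(Q_1\|Q_0)\ge\tfrac34\log(1/q)-\log2\ge\tfrac14\log(1/q).$$

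### E. Effect of the Bounded Data Assumption

Let $u\sim v$. Integrating out the nodes behind $v$ shows that, given $X_u=x$, the density of $X_v$ is proportional to $\exp(J_{uv}xy-U_{v|u}(y))$ on $[-M,M]$. Here

$$U_{v|u}(y)=\frac{\Theta_{vv}y^2}{2}-\sum_{w\sim v,\ w\ne u}\psi_{w|v}(J_{vw}y),\qquad \psi_{v|u}(t)=\log\mathbb E[e^{tX_v}\mid X_u=0].\tag{2}$$

The marginal density of $X_v$ is proportional to $e^{-U_v}$, where $U_v$ is defined as in (2) with the sum over all neighbors. All these functions are even.

**Lemma 1 (Variance of a node).** Let $u\sim v$.

(a) Both $U_v''$ and $U_{v|u}''$ lie between $ck_v$ and $\Theta_{vv}\le Ck_v$. For all real $t$, $\psi_{v|u}''(t)\le\min\{1-\rho_{uv}^2,\ C/k_v\}$.

(b) Both marginally and given $X_u=0$, the variable $X_v$ has density at most $C\sqrt{k_v}$, second moment $\asymp1/k_v$, and fourth moment at most $C/k_v^2$.

*Proof.* See Appendix A. ∎

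Define

$$\Gamma_{ab}=\mathbb EX_aX_b,\qquad \theta_{ab}=\mathbb E\operatorname{sign}(X_aX_b),\qquad m_{a|u}(x)=\mathbb E[X_a\mid X_u=x].$$

Call a function *positive* if it is odd on $[-M,M]$ and nonnegative on $[0,M]$.

**Lemma 2 (Conditional means).** If $u\sim v$ and $f$ is bounded and positive, then $x\mapsto\mathbb E[f(X_v)\mid X_u=x]$ is positive. Moreover, the following hold for $0\le x\le M$.

(a) For all nodes $a,u$, we have $\Gamma_{au}>0$ and $m_{a|u}(x)\asymp k_u\Gamma_{au}x$.

(b) If $u\sim v$, then $m_{v|u}(x)\asymp x/k_v$ and $m_{v|u}(x)\le\rho_+x$.

(c) If $u\sim v$, then $m_{v|u}(x)\ge(1-C/k_v)J_{uv}x/\Theta_{vv}$.

*Proof.* See Appendix B. ∎

**Lemma 3 (Correlation decay and crossover gaps).**

(a) If $u\sim v$, then $\Gamma_{uv}\asymp1/(k_uk_v)$. If $v\sim w$ and $v$ lies on the path from $a$ to $w$, then $\Gamma_{aw}\le\min\{\rho_+,C/k_w\}\,\Gamma_{av}$.

(b) If $u$ lies on the path from $a$ to $b$, then $\Gamma_{ab}\asymp k_u\Gamma_{au}\Gamma_{ub}$.

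(c) All $\theta_{ab}$ are nonnegative. If the path of a non-edge $ab$ contains the edge $uv$, then

$$\Gamma_{uv}-\Gamma_{ab}\ge\frac{c}{k_uk_v},\qquad\theta_{uv}-\theta_{ab}\ge\frac{c}{\sqrt{k_uk_v}}.$$

*Proof.* See Appendix C. ∎

## III. Structure Learning from Bounded Data without Quantization

### A. Trees That Are Hard to Distinguish

We use two families of trees, built from blocks. The root of a block is called its *hub*.

- A *shallow block* is a hub with $k$ leaves, where $k=\min\{\Delta-3,\lfloor d/6\rfloor\}\asymp\Delta$.
- A *deep block* is a hub with $k$ children, each having $k$ leaves, where $k=\min\{\Delta-3,\lfloor\sqrt d/3\rfloor\}\asymp\min\{\Delta,\sqrt d\}$.

For either type, take the largest number $L$ of blocks that fit in $d$ nodes. A block has at most $d/3$ nodes, so $L\ge3$. Label the hubs $1,\dots,L$ and join them in a path. Attach any unused nodes to one leaf as a pendant path, and call the result $T_0$.

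For $1\le j\le L-2$, obtain $T_j$ from $T_0$ by replacing the edge $(j,j+1)$ with $(j,j+2)$. Give every edge correlation $\rho_-$. All these trees have maximum degree at most $\Delta$.

For an observation $O$ from one sample, let $\chi_j^2(O)$ be the $\chi^2$-divergence of its law under $T_j$ from its law under $T_0$.

**Lemma 4 (Divergence caused by moving one edge).** Let $H=\{j,j+1,j+2\}$, and let $\mathbf Y$ be the output of the Gaussian channels.

(a) In both families, $\chi_j^2(\mathbf X)\le C/k^2$.

(b) In both families, $\chi_j^2(\mathbf Y_H)\le C/k^4$.

(c) In the deep family, $\chi_j^2(\mathbf Y)\le C/k^4$.

*Proof.* See Appendix D. ∎

Set $\Lambda=\log(d/\delta)$ if $d\ge\Delta^3$, and $\Lambda=\log(1/\delta)$ otherwise. In the first case a block has at most $\Delta^2\le d^{2/3}$ nodes. Then $L\ge\lfloor d^{1/3}\rfloor\ge4$, and hence $L-2\ge d^{1/9}$. In both cases,

$$\log\frac{L-2}{\delta}\ge c\Lambda.\tag{3}$$

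### B. Gaussian Channels between the Sensors and the FC

**Theorem 1 (Necessary sample size for Gaussian channels).**

(a) Every $\delta$-reliable estimator needs $n\ge c\min\{\Delta^4,d^2\}\,\Lambda$.

(b) Every $\delta$-reliable pairwise rule needs $n\ge c\Delta^4\Lambda$.

*Proof.* (a) Use the deep family. Under $T_0$, the events $\{\hat T=T_j\}$, $1\le j\le L-2$, are disjoint errors, so one of them has probability at most $\delta/(L-2)$. The same event has probability at least $3/4$ under $T_j$. Fact 4, Lemma 4(c) and (3) give $n\ge ck^4\Lambda$.

(b) If $d\ge\Delta^3$, this follows from (a). Otherwise use the shallow family, and consider the event that the pair $(1,3)$ is ranked above $(1,2)$. This event depends only on the data from sensors 1, 2 and 3. By the cycle property, it fails when the output is $T_0$ and holds when the output is $T_1$. Its probability is therefore at most $\delta$ under $T_0$ and at least $3/4$ under $T_1$. Fact 4 and Lemma 4(b) give $n\ge ck^4\log(1/\delta)$. ∎

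Let $D_T=\max_{u\sim v}k_uk_v$, so that $D_T\le\Delta^2$.

**Theorem 2 (Incorrect recovery probability of Chow-Liu).** Let $\hat\Gamma_{ab}$ be the empirical mean of $Y_aY_b$. The pairwise rule with scores $|\hat\Gamma_{ab}|$ satisfies

$$\Pr(\hat T\ne T)\le d^2e^{-cn/D_T^2}.$$

*Proof.* For $a\ne b$, we have $\mathbb EY_aY_b=\Gamma_{ab}>0$. By Lemma 3(c), no crossover occurs if every $\hat\Gamma_{ab}$ is within $c/D_T$ of its mean. Each $Y_a$ is a bounded centered variable plus an independent Gaussian, so Fact 3 applies. A union bound over the pairs completes the proof. ∎

### C. Erasure Channels between the Sensors and the FC

**Theorem 3 (Optimal rate for erasure channels).** Every $\delta$-reliable estimator needs $n\ge c\Delta^2\Lambda$, even if it observes $\mathbf X$ without noise.

Conversely, let $S_u$ be the sign of the received reading, with $S_u=0$ after an erasure. The pairwise rule whose scores are the absolute values of the empirical means of $S_aS_b$ satisfies

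$$\Pr(\hat T\ne T)\le d^2e^{-cn/D_T}.$$

*Proof.* For the lower bound, repeat the proof of Theorem 1(a) with the shallow family and Lemma 4(a).

For the upper bound, note that $\mathbb ES_aS_b=(1-\xi)^2\theta_{ab}\ge0$. By Lemma 3(c), estimation errors below $c/\sqrt{D_T}$ cause no crossover. Apply Fact 3 and a union bound. ∎

**Remark 2 (External knowledge).** With $\log(1/\delta)$ in place of $\Lambda$, all our lower bounds use only $T_0$ and $T_1$. These trees consist of the same two subtrees, joined by different edges. The bounds therefore hold even if the FC knows both subtrees, all edge correlations and one endpoint of the joining edge. In particular, the subtree sizes and neighborhood bounds used in [1, Section V] cannot improve $R$.

## IV. Structure Learning from Bounded Data with Quantization

The sign method of [1], [5] ranks pairs by the absolute value of the empirical correlation of the received signs.

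**Theorem 4 (Optimal rate for the BSC).** Every $\delta$-reliable estimator needs $n\ge c\Delta^2\Lambda$, whatever encoders the sensors use. The sign method satisfies

$$\Pr(\hat T\ne T)\le d^2e^{-cn/D_T}.$$

*Proof.* An observer of the noiseless data can simulate any encoders and channels, so the lower bound follows from Theorem 3. The received signs have correlations $(1-2\epsilon)^2\theta_{ab}$, and the upper bound follows as in Theorem 3. ∎

**Remark 3.** Sending $\operatorname{sign}(X_u)$ over a Gaussian channel and taking the sign of the output gives a BSC. Thus quantization reduces $R$ from $\min\{\Delta^4,d^2\}$ to $\Delta^2$. The reason is that a hub's raw reading has amplitude of order $k^{-1/2}$, while its sign has amplitude 1.

## V. Subtree-Sum Algorithm

It remains to attain $R=d^2$ over Gaussian channels. An edge between two hubs can have covariance of order $d^{-2}$, which is too small to estimate directly. The algorithm first finds the easier edges. It then replaces each hub by sums over the subtrees attached to it.

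For disjoint sets $A,B\subset V$, put $\Gamma(A,B)=\sum_{a\in A,\,b\in B}\Gamma_{ab}$. Let $\hat\Gamma(A,B)$ be the empirical mean of $(\sum_{a\in A}Y_a)(\sum_{b\in B}Y_b)$, which is unbiased.

**Algorithm 1 (Subtree sums).** The inputs are the received samples and two constants $\eta,\tau>0$.

1. Using the first half of the samples, let $F$ be the graph on $V$ whose edges are the pairs $uv$ such that
$$\hat\Gamma_{uv}>\min\{\hat\Gamma_{uz},\hat\Gamma_{zv}\}+2\eta/d\quad\text{for all }z\notin\{u,v\}.$$
Declare failure if $F$ is not a forest.

2. For each node $u$ of degree at least 2 in $F$, consider the pieces into which deleting $u$ splits its component. Divide the pieces into two groups whose numbers of pieces differ by at most one. Let $G_u^1$ and $G_u^2$ be the node sets of the two groups.

3. Using the second half of the samples, examine all pairs of such nodes $u,v$ that lie in different components of $F$. Accept $uv$ if
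$$\hat\Gamma(G_u^i,G_v^j)\ge\tau\,\hat\Gamma(G_u^i,u)\,\hat\Gamma(G_v^j,v)\quad\text{for all }i,j\in\{1,2\}.$$

4. Return $F$ together with the accepted pairs.

**Analysis of Algorithm 1.** The next two lemmas show that each sum has variance $O(d)$, while its covariance with its own node $u$ is bounded below. The first lemma is false for the unconditioned GGM, as a star shows.

**Lemma 5 (Dimension-free concentration).** For every $\mathbf w\in\mathbb R^d$, we have $\log\mathbb Ee^{\langle\mathbf w,\mathbf X\rangle}\le C\|\mathbf w\|^2$.

*Proof.* See Appendix E. ∎

**Definition 3 ($K$-forest).** A $K$-forest is a subgraph of $T$ on $V$ that contains every edge $uv$ with $k_uk_v\le Kd$. The edges of $T$ outside it are called *missing*.

**Lemma 6 (Signal carried by a subtree sum).** There are constants $K_0\ge3$ and $c_1>0$ such that every $K$-forest $F$ with $K\ge K_0$ has the following properties.

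(a) Each endpoint of a missing edge has degree greater than $K$ in $T$ and at least 2 in $F$.

(b) Every set formed from $F$ in step 2 satisfies $\Gamma(G_u^i,u)\ge c_1$.

*Proof.* See Appendix F. ∎

**Theorem 5 (Incorrect recovery probability of Algorithm 1).** There are $\eta,\tau>0$, depending only on $M$ and $\rho_\pm$, such that Algorithm 1 satisfies

$$\Pr(\hat T\ne T)\le6d^2e^{-cn/d^2}$$

for every bounded model observed over Gaussian channels. Its time complexity is $O(nd^2+d^3)$.

*Proof.* See Appendix G. ∎

Using Theorem 2 when $\Delta^2\le d$ and Theorem 5 otherwise completes the table in Section I.

**Remark 4.** Theorems 2 and 5 use only covariances between different sensors. They extend to noises with unknown means and unknown, unequal variances at most $\sigma^2$. Apply the estimators to $(\mathbf Y^{(2i-1)}-\mathbf Y^{(2i)})/\sqrt2$. This removes the means and preserves both these covariances and the sub-Gaussian bounds.

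## VI. Conclusion

Conditioning a Gaussian tree model on a fixed cube shrinks its high-degree nodes and weakens the edges between them. We determined the resulting polynomial factor in the sample size for all three channels of [1]. Pairwise rules attain it for erasure and binary symmetric channels. For Gaussian channels they attain it exactly when $\Delta=O(\sqrt d)$, and subtree sums cover the remaining range.

When both $\delta>1/d$ and $d<\Delta^3$, our bounds can differ by a factor of order $\log d$. We have not determined how the constants depend on $M$, $\rho_\pm$ and the noise level.

## Appendix A: Proof of Lemma 1

On each edge, $\rho J=J^2(1-\rho^2)$ and $1+\rho J=1/(1-\rho^2)$. Hence (2) gives

$$U_{v|u}''(y)=\frac1{1-\rho_{uv}^2}+\sum_{w\sim v,\ w\ne u}J_{vw}^2\Big[1-\rho_{vw}^2-\psi_{w|v}''(J_{vw}y)\Big].\tag{4}$$

Let $c_*=\mathbb E\,((1-\rho_+^2)Z^2-2M^2)_+>0$. We show that $\psi_{v|u}''\le1-\rho_{uv}^2-c_*$, by induction on the number of nodes on $v$'s side of the edge.

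If $v$ is a leaf, the sum in (4) is empty. Otherwise each bracket is at least $c_*$ by the induction hypothesis. In both cases $U_{v|u}''\ge1/(1-\rho_{uv}^2)$. Since $\psi_{v|u}''(t)$ is the variance of the density proportional to $e^{ty-U_{v|u}(y)}$, inequality (1) closes the induction.

Equation (4) now gives $U_{v|u}''\ge1+J_-^2c_*(k_v-1)\ge ck_v$. In the same way, $U_v''\ge1+J_-^2c_*k_v$. Both are at most $\Theta_{vv}$ because each $\psi$ is convex. Fact 1 gives the remaining upper bounds on variances and fourth moments.

Finally, an even density with $0\le U''\le Ck_v$ is largest at zero, where it is at most

$$\Big(\int_{-M}^Me^{-Ck_vy^2/2}\,dy\Big)^{-1}\le C\sqrt{k_v}.$$

Under either law in (b), it follows that

$$\Pr\big(|X_v|\ge c/\sqrt{k_v}\big)\ge3/4.\tag{5}$$

This gives the lower bound on the second moment. ∎

## Appendix B: Proof of Lemma 2

Let $u\sim v$ and $J=J_{uv}$, and write $\mathbb E_0$ for expectation given $X_u=0$. For odd $f$,

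$$\mathbb E[f(X_v)\mid X_u=x]=\frac{\mathbb E_0[f(X_v)\sinh(JxX_v)]}{\mathbb E_0\cosh(JxX_v)}.$$

This shows that positivity is preserved. For $|z|\le J_+M^2$, both $\cosh z$ and $\sinh(z)/z$ lie in $[1,C]$. Thus, for positive $f$ and $0\le x\le M$,

$$\mathbb E[f(X_v)\mid X_u=x]\asymp x\,\mathbb E_0[f(X_v)X_v].\tag{6}$$

(a) The case $a=u$ follows from Lemma 1(b). Otherwise let $v$ be the neighbor of $u$ toward $a$, so that $m_{a|u}(x)=\mathbb E[m_{a|v}(X_v)\mid X_u=x]$. By induction along the path, $m_{a|v}$ is odd and strictly positive on $(0,M]$.

One application of (6) gives $m_{a|u}(x)\asymp\lambda x$ for some $\lambda>0$. The constants do not depend on the path length, because the induction passes on only positivity. Finally, $\Gamma_{au}=\mathbb E[X_um_{a|u}(X_u)]\asymp\lambda/k_u$.

(b) The first claim is (6) with $f(y)=y$, together with Lemma 1(b). The second follows from $m_{v|u}(0)=0$ and $m_{v|u}'(x)=J\psi_{v|u}''(Jx)\le\rho_{uv}$.

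(c) Let $p_x$ be the density of $X_v$ given $X_u=x$. Integrating $p_x'=(Jx-U_{v|u}')p_x$ gives

$$\mathbb E[U_{v|u}'(X_v)\mid X_u=x]=Jx-\big(p_x(M)-p_x(-M)\big).$$

The density $p_0$ is even and unimodal, so $\frac23M^3p_0(M)\le\mathbb E_0X_v^2\le C/k_v$. Hence

$$p_x(M)-p_x(-M)\le2\sinh(JxM)\,p_0(M)\le CJx/k_v.$$

The function $\Theta_{vv}y-U_{v|u}'(y)$ is positive by Lemma 1(a). Its conditional mean is therefore nonnegative, which gives $\Theta_{vv}m_{v|u}(x)\ge(1-C/k_v)Jx$. ∎

## Appendix C: Proof of Lemma 3

If $u$ lies on the path from $a$ to $b$, the Markov property gives

$$\Gamma_{ab}=\mathbb E[m_{a|u}(X_u)\,m_{b|u}(X_u)].\tag{7}$$

Part (b) follows from (7), Lemma 2(a) and $\Gamma_{uu}\asymp1/k_u$.

For (a), Lemma 2(b) gives $\Gamma_{uv}\asymp\Gamma_{uu}/k_v$ on edges. For the second claim, apply (7) at the node $v$. The function $m_{a|v}$ is positive, and $m_{w|v}(x)\le\min\{\rho_+,C/k_w\}x$ on $[0,M]$. The claim follows because $\mathbb E[m_{a|v}(X_v)X_v]=\Gamma_{av}$.

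For (c), extend the edge $uv$ one node at a time to the path from $a$ to $b$. Part (a) gives $\Gamma_{ab}\le\rho_+\Gamma_{uv}$, and hence the first gap.

Given all absolute values $|X_w|$, the signs form a zero-field Ising model on $T$. Their products along the edges are independent, with means $t_{uv}=\tanh(J_{uv}|X_uX_v|)$. Therefore $\theta_{ab}=\mathbb E\prod_et_e\ge0$, with the product taken over the path from $a$ to $b$.

Each $t_e$ is at most $\tanh(J_+M^2)<1$. The path of a non-edge has at least two edges, so

$$\theta_{uv}-\theta_{ab}\ge c\,\mathbb Et_{uv}\ge c\,\mathbb E|X_uX_v|.$$

By (5), $|X_uX_v|\ge c/\sqrt{k_uk_v}$ with probability at least $1/2$. ∎

## Appendix D: Proof of Lemma 4

Expectations $\mathbb E$ are taken under $T_0$, and $J=J_-$.

**Part (a).** The precision matrices of $T_j$ and $T_0$ differ only on $H\times H$, and by bounded amounts. Their likelihood ratio is therefore

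$$1+r(\mathbf x_H)=e^{h(\mathbf x_H)}\big/\mathbb Ee^{h(\mathbf X_H)},$$

where $h$ is a quadratic form with bounded coefficients. The function $r$ is even and has mean zero. On the cube, $|r(\mathbf x_H)|\le C(\|\mathbf x_H\|^2+\mathbb E\|\mathbf X_H\|^2)$. Every hub has degree at least $k$, so Lemma 1(b) gives

$$\mathbb Er^2\le C/k^2,\qquad\mathbb E\big[|r|\,\|\mathbf X_H\|^2\big]\le C/k^2.\tag{8}$$

The first inequality is (a).

**Parts (b) and (c).** For (b), let $O=\mathbf Y_H$. For (c), let $O=(\mathbf Y_H,\mathbf X_{V\setminus H})$, from which $\mathbf Y$ can be simulated. It suffices to bound $\chi_j^2(O)$.

The law of $O$ given $\mathbf X_H=\mathbf x$ is the same under both trees. Since $H$ is connected, each component of the tree outside $H$ is attached to it by one edge. The density of this conditional law with respect to the one at $\mathbf x=0$ is thus

$$\ell_{\mathbf x}=\exp\sum_{u\in H}\big[x_uA_u-\Psi_u(x_u)\big],$$

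where

$$A_u=\frac{Y_u}{\sigma^2}+J\sum_{v\sim u,\ v\notin H}X_v,\qquad\Psi_u(s)=\frac{s^2}{2\sigma^2}+\sum_{v\sim u,\ v\notin H}\psi_{v|u}(Js).$$

In case (b), the sums over $v$ are omitted.

Each $\Psi_u$ is even and vanishes at zero. We claim that

$$|\Psi_u''|\le C,\qquad|\Psi_u''''|\le C\quad\text{on }\mathbb R.\tag{9}$$

This is clear in case (b). In case (c), the sum has at most $k+1$ terms, and each node $v$ in it has degree at least $k+1$. Thus $\psi_{v|u}''\le C/k$ by Lemma 1(a). The fourth cumulant of a variable in $[-M,M]$ is at most $7M^2$ times its variance in absolute value, so $|\psi_{v|u}''''|\le C/k$ as well. This proves (9).

Let $\mathbb E_*$ denote integration over $O$ given $\mathbf X_H=0$. Under $\mathbb E_*$, the $A_u$ are independent with cumulant generating functions $\Psi_u$. Hence $\mathbb E_*[\ell_{\mathbf x}\ell_{\mathbf x'}]=e^{g(\mathbf x,\mathbf x')}$, where

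$$g(\mathbf x,\mathbf x')=\sum_{u\in H}\int_0^{x_u}\!\!\int_0^{x_u'}\Psi_u''(s+t)\,dt\,ds.$$

By (9), $|g|\le C\|\mathbf x\|\|\mathbf x'\|$. Evenness and (9) give $|\Psi_u'''(y)|\le C|y|$, and therefore $|\Psi_u''(s+t)-\Psi_u''(s-t)|\le C|st|$. Integrating this bound gives

$$|g(\mathbf x,\mathbf x')+g(\mathbf x,-\mathbf x')|\le C\|\mathbf x\|^2\|\mathbf x'\|^2.$$

Since $g$ is bounded on the cube, expanding the exponential yields

$$\Big|\tfrac12\big(e^{g(\mathbf x,\mathbf x')}+e^{g(\mathbf x,-\mathbf x')}\big)-1\Big|\le C\|\mathbf x\|^2\|\mathbf x'\|^2.\tag{10}$$

Let $\pi$ be the law of $\mathbf X_H$ under $T_0$. It is centered, so Jensen's inequality gives $\int\ell_{\mathbf x}\,d\pi\ge\exp(-\sum_u\mathbb E\Psi_u(X_u))\ge c$ for every value of $O$. Therefore

$$\chi_j^2(O)=\mathbb E_*\frac{\big(\int r(\mathbf x)\ell_{\mathbf x}\,d\pi\big)^2}{\int\ell_{\mathbf x}\,d\pi}\le C\iint r(\mathbf x)r(\mathbf x')e^{g(\mathbf x,\mathbf x')}\,d\pi(\mathbf x)\,d\pi(\mathbf x').$$

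Both $r$ and $\pi$ are even, and $\int r\,d\pi=0$. We may therefore replace $e^g$ by the expression inside the absolute value in (10). By (8),

$$\chi_j^2(O)\le C\big(\mathbb E[|r|\,\|\mathbf X_H\|^2]\big)^2\le C/k^4.\qquad∎$$

## Appendix E: Proof of Lemma 5

Let $b=\lceil4/\rho_-^2\rceil$. Call a node *light* if its degree is at most $b$, and *heavy* otherwise. Let $I$ be a maximal set of pairwise nonadjacent light nodes, and put $W=V\setminus I$.

**Part 1: a quadratic inequality.** We show that, for all $\mathbf z\in\mathbb R^d$,

$$\|\mathbf z\|^2\le C\big(\mathbf z^T\Theta\mathbf z+\|\mathbf z_I\|^2\big).\tag{11}$$

Root the tree at a node $o$. For a node $v$ with parent $u$, put $e_v=z_v-\rho_{uv}z_u$. Then

$$\mathbf z^T\Theta\mathbf z=z_o^2+\sum_{v\ne o}\frac{e_v^2}{1-\rho_{uv}^2}\ge\sum_{v\ne o}e_v^2.$$

A heavy node $u$ has at least $b$ children, and each child $v$ satisfies $\rho_-^2z_u^2\le2z_v^2+2e_v^2$. Summing over the children and then over the heavy nodes gives

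$$\sum_{u\text{ heavy}}z_u^2\le\tfrac12\big(\|\mathbf z\|^2+\mathbf z^T\Theta\mathbf z\big).$$

A light node $v\notin I$ has a neighbor $i\in I$. It satisfies $|z_v|\le(|z_i|+|e|)/\rho_-$, where $e$ is the increment on the edge $iv$. Each $i$ is used at most $b$ times, and each edge at most once. Thus

$$\sum_{v\text{ light}}z_v^2\le C\big(\mathbf z^T\Theta\mathbf z+\|\mathbf z_I\|^2\big).$$

Adding the last two displays proves (11).

**Part 2: variance under a linear tilt.** Tilt the law of $\mathbf X$ by $e^{\langle\mathbf t,\mathbf x\rangle}$, for an arbitrary $\mathbf t\in\mathbb R^d$. For $i\in I$ and $\mathbf x\in\mathbb R^W$, let $h_i(\mathbf x)=\sum_{v\sim i}J_{iv}x_v$. Also put

$$\varphi_i(s)=\log\int_{-M}^Me^{sy-\Theta_{ii}y^2/2}\,dy.$$

Given $\mathbf X_W=\mathbf x$, the variables $X_i$, $i\in I$, are independent. Their means and variances are $\varphi_i'$ and $\varphi_i''$, evaluated at $h_i(\mathbf x)+t_i$. Light nodes have $1\le\Theta_{ii}\le C$, so (1) provides a constant $\mu>0$ such that

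$$\varphi_i''\le\frac1{\Theta_{ii}}-\mu\le\frac1{\Theta_{ii}+\mu}.$$

The marginal density of $\mathbf X_W$ is proportional to $e^{-U}$ on a cube, where

$$U(\mathbf x)=\tfrac12\mathbf x^T\Theta_{WW}\mathbf x-\langle\mathbf t_W,\mathbf x\rangle-\sum_{i\in I}\varphi_i(h_i(\mathbf x)+t_i).$$

Extend $\mathbf z\in\mathbb R^W$ to $\tilde{\mathbf z}\in\mathbb R^d$ by $\tilde z_i=h_i(\mathbf z)/(\Theta_{ii}+\mu)$. By (11),

$$\mathbf z^T\nabla^2U\,\mathbf z\ge\mathbf z^T\Theta_{WW}\mathbf z-\sum_{i\in I}\frac{h_i(\mathbf z)^2}{\Theta_{ii}+\mu}=\tilde{\mathbf z}^T\Theta\tilde{\mathbf z}+\mu\|\tilde{\mathbf z}_I\|^2\ge c\|\tilde{\mathbf z}\|^2.$$

Let $f(\mathbf x)$ be the conditional mean of $\langle\mathbf w,\mathbf X\rangle$ given $\mathbf X_W=\mathbf x$. Since $|\varphi_i''h_i(\mathbf z)|\le|\tilde z_i|$,

$$|\langle\nabla f,\mathbf z\rangle|=\Big|\langle\mathbf w_W,\mathbf z\rangle+\sum_{i\in I}w_i\varphi_i''h_i(\mathbf z)\Big|\le\|\mathbf w\|\,\|\tilde{\mathbf z}\|.$$

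Hence $\nabla f^T(\nabla^2U)^{-1}\nabla f\le C\|\mathbf w\|^2$, and Fact 2 gives $\operatorname{Var}f\le C\|\mathbf w\|^2$. The conditional variance of $\langle\mathbf w,\mathbf X\rangle$ is at most $\|\mathbf w\|^2$, so its total variance is at most $C\|\mathbf w\|^2$ under every tilt.

Taking $\mathbf t=s\mathbf w$ bounds the second derivative of $s\mapsto\log\mathbb Ee^{s\langle\mathbf w,\mathbf X\rangle}$ by $C\|\mathbf w\|^2$. This function and its first derivative vanish at zero, and the lemma follows. ∎

## Appendix F: Proof of Lemma 6

(a) A missing edge $uv$ has $k_uk_v>Kd$, so both degrees exceed $K$.

In a tree, $\sum_{v\sim u}k_v\le d-1$, because $k_v$ is at most the number of nodes on $v$'s side of the edge $uv$. Each neighbor joined to $u$ by a missing edge contributes more than $Kd/k_u$ to this sum. Therefore

$$\text{at most }k_u/K\text{ edges at any node }u\text{ are missing}.\tag{12}$$

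If $k_u>K\ge3$, at least two edges at $u$ remain.

(b) For an edge $uv$ of $F$, let $B_{v|u}$ be the component of $F-u$ that contains $v$, and put $f_{v|u}=\sum_{a\in B_{v|u}}m_{a|u}$. We prove by induction on $|B_{v|u}|$ that

$$f_{v|u}(x)\ge\kappa J_{uv}x\qquad(0\le x\le M)\tag{13}$$

for a constant $\kappa>0$. Since $\rho_+<1$, we can choose $K_0\ge3$ so large that both factors in the numerator below are positive and

$$\frac{(1-2J_+/(J_-K_0))(1-C/K_0)}{\rho_++1/(J_-K_0)}\ge1,\tag{14}$$

where $C$ is the constant in Lemma 2(c). By Lemma 2(b), we can then choose $\kappa$ so that $m_{v|u}(x)\ge\kappa J_+x$ whenever $k_v<K_0$.

Let $w$ range over the neighbors of $v$ in $F$ other than $u$, and put $s'=\sum_wJ_{vw}$. The Markov property, the induction hypothesis and the preservation of positivity give

$$f_{v|u}(x)=\mathbb E\Big[X_v+\sum_wf_{w|v}(X_v)\ \Big|\ X_u=x\Big]\ge(1+\kappa s')\,m_{v|u}(x).$$

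This also holds in the base case, where the sum is empty. If $k_v<K_0$, it proves (13).

Suppose that $k_v\ge K_0$. Let $s$ be the sum of $J_{vw}$ over all neighbors of $v$ in $T$. Then $s\ge J_-k_v$ and $\Theta_{vv}\le1+\rho_+s$. By (12),

$$s-s'\le J_+(1+k_v/K)\le2J_+k_v/K_0.$$

Inequality (14) now gives $s'(1-C/k_v)/\Theta_{vv}\ge1$. By Lemma 2(c), $s'm_{v|u}(x)\ge J_{uv}x$, which proves (13).

Consequently, each piece satisfies

$$\Gamma(B_{v|u},u)=\mathbb E[X_uf_{v|u}(X_u)]\ge\kappa J_-\Gamma_{uu}\ge c/k_u.$$

Each group contains at least a third of the pieces at $u$, hence at least $k_u/6$ pieces by (12). Summing over them proves (b). ∎

## Appendix G: Proof of Theorem 5

Let $K\ge K_0$ be a constant chosen below. We choose $\eta$ after $K$.

**Part 1: the forest.** Assume that all estimates in step 1 have error at most $\eta/d$.

If $uv$ is not an edge, take an interior node $z$ of its path. Lemma 3(a) gives $\Gamma_{uv}\le\min\{\Gamma_{uz},\Gamma_{zv}\}$, so $uv$ is rejected.

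If $uv$ is an edge and $z$ is any other node, one of $uz$ and $zv$ is a non-edge whose path contains $uv$. By Lemma 3(c), $uv$ is accepted whenever $c/(k_uk_v)>4\eta/d$. Thus $F$ is a $K$-forest if $\eta<c/(4K)$.

**Part 2: the remaining edges.** Let $u,v$ be a pair examined in step 3. By Lemma 6(a), every missing edge is such a pair.

Call $(i,j)$ *separated* if every path from $G_u^i$ to $G_v^j$ passes through $u$ and then $v$. In that case, two applications of Lemma 3(b) give $\Gamma_{ab}\asymp k_uk_v\Gamma_{uv}\Gamma_{au}\Gamma_{bv}$ for all $a\in G_u^i$ and $b\in G_v^j$. Summing yields

$$Q_{ij}:=\frac{\Gamma(G_u^i,G_v^j)}{\Gamma(G_u^i,u)\,\Gamma(G_v^j,v)}\asymp k_uk_v\Gamma_{uv}.\tag{15}$$

If $uv$ is a missing edge, all four pairs $(i,j)$ are separated. Lemma 3(a) then gives $Q_{ij}\ge c_2$, for a constant $c_2>0$ that does not depend on $K$.

Now suppose that $uv$ is not an edge. The path from $u$ to $v$ leaves $u$ through one neighbor, which belongs to at most one of $G_u^1$ and $G_u^2$. Choose a group that does not contain it, and do the same at $v$. The resulting pair $(i,j)$ is separated.

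The path has at least two edges, and one of them is missing because $u$ and $v$ lie in different components. By Lemma 6(a), the path has an interior node $z$ with $k_z>K$. Start from $\Gamma_{uu}\le C/k_u$ and apply Lemma 3(a) along the path. Use the factor $C/k_w$ at $w=z$ and $w=v$, and the factor 1 elsewhere. This gives $k_uk_v\Gamma_{uv}\le C/K$. By (15), we can fix $K$ so large that $Q_{ij}\le c_2/8$.

Set $\tau=c_2/2$, and require also that $\eta\le\min\{c_1/10,\ c_1^2c_2/8\}$. Assume that all estimates in step 3 have error at most $\eta$. By Lemma 6(b), the empirical ratios have positive denominators and satisfy the following bounds.

- For a missing edge, all four ratios are at least $(7c_2/8)/1.21>\tau$.
- For a non-edge, one ratio is at most $(c_2/4)/0.81<\tau$.

Hence the algorithm returns $T$.

**Part 3: probability and running time.** By Lemma 5, each $Y_u$ satisfies the hypothesis of Fact 3 with $a=C$. Every sum $\sum_{u\in A}Y_u$ satisfies it with $a=Cd$. Conditionally on the first half of the samples, the sets in step 3 are fixed and the second half is still i.i.d.

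Each required accuracy, $\eta/d$ in step 1 and $\eta$ in step 3, therefore fails with probability at most $2e^{-cn/d^2}$. There are at most $5\binom d2+2d\le3d^2$ estimates, which gives the stated bound.

All sums and empirical products take $O(nd^2)$ operations, and the comparisons in step 1 take $O(d^3)$. ∎
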